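\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\ICal}{\mathcal{I}}
\newcommand{\TCal}{\mathcal{T}}
\newcommand{\YCal}{\mathcal{Y}}

\title{On the Load Gap of a Local Primal-Dual Rule for Graphical Two-Choice Allocation with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a local rule for two-choice allocation on a graph, where each ball arrives on a random edge and must be placed at one of its endpoints. On a $d$-regular, $k$-edge-connected graph with $n$ vertices, Bansal and Feldheim keep the gap between the largest and smallest loads at $O((d/k)\log^4 n\log\log n)$, but their rule consults large sets of distant bins. For rules that consult only the two endpoints, the known bounds are polynomial in $n$ already on the cycle.

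We show that the two endpoints suffice. The loads are treated as the primal iterate of a stochastic primal-dual hybrid gradient method, and the placement probabilities as its dual iterate. Each bin reports one number computed from its own history, and the gap is $O((d/k)\log^3 n)$ with high probability throughout any polynomial number of steps. With one counter per edge, the same bound holds at any given time, however large. If all loads may be consulted, the bound becomes $O((d/k)\log^2 n)$.
\end{abstract}

\section{Introduction}
We study the following online problem. The $n$ vertices of a $d$-regular, $k$-edge-connected graph $G=(V,E)$ are bins, initially empty. At each step an edge is drawn uniformly at random, and a ball is placed irrevocably at one of its endpoints. The aim is to keep
\begin{equation}\label{prob}
\gap_t=\max_{v\in V}\ell_v^t-\min_{v\in V}\ell_v^t
\end{equation}
small, where $\ell_v^t$ is the load of $v$ after $t$ steps.

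When $G$ is complete, this is the classical two-choice model \cite{ABKU}. Other graphs describe systems in which a job can only go to certain pairs of servers \cite{KP}. The standard rule is greedy: choose the endpoint with the smaller load. It consults only two bins, and on expanders its gap is $O(\log n)$ \cite{PTW}.

Poor expansion makes the problem much harder. On the cycle, the bound of \cite{PTW} for greedy is $O(n\log n)$, and polynomial growth has long been expected there. Bansal and Feldheim \cite{BF} obtained gap $O((d/k)\log^4 n\log\log n)$ on every graph, and proved that every rule has gap $\Omega(d/k+\log n)$. Their rule compares average loads over the sets of a R\"acke decomposition, and these sets may contain a constant fraction of all bins. This leaves open whether a nearly optimal gap is possible when a ball learns only about its own two bins.

Our approach comes from the stochastic Primal-Dual Hybrid Gradient (PDHG) method of Qiao, Lin, Qin and Lu \cite{QLQL}, which builds on \cite{ZC}. To handle a graph penalty $\|Fx\|_1$, they avoid its proximal map, which couples the whole graph. They keep a bounded dual variable on each edge, advance it by one cheap step per random sample, and control the noise by martingale concentration. The dual step-size is a free parameter. Under any allocation rule, the loads obey exactly their primal update, and greedy corresponds to an infinite dual step-size. We show that a small dual step-size, with suitable damping, balances the loads.

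\textbf{Our contribution:} We answer the question above affirmatively, with gap $O((d/k)\log^3 n)$ on every graph. This is optimal up to a factor $O(\log^3 n)$. It also improves the general bound of \cite{BF}, the best known to us even for unrestricted rules. For unrestricted rules, the same analysis gives $O((d/k)\log^2 n)$. The rules use one weight per vertex and per edge. These weights are uniform on cycles, tori with equal sides, and hypercubes. On general graphs we prove their existence by a fixed-point argument, and we do not give an efficient algorithm for finding them.

\textbf{Related work:} Kenthapadi and Panigrahy \cite{KP} introduced the graphical model, and Peres, Talwar and Wieder \cite{PTW} analyzed greedy for arbitrarily many balls. Alistarh, Nadiradze and Sabour \cite{ANS} allow the two endpoints to average their entire loads. Even then, the mean square gap on the cycle is $\Omega(n)$. The closest work is \cite{BF}, from which we take the view of placement biases as a flow. Its preprocessing is efficient, and its bound is sharper than the one quoted above on graphs with especially good decompositions, such as the cycle.

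Several of our ingredients have precedents. Remembering past flows accelerates static diffusive balancing \cite{MGS}. Superposing many relaxation rates is a classical model of wave damping \cite{LAK} and also underlies aggregated momentum \cite{Lucas}. Projecting only when a variable is used is the device of dual averaging \cite{Nesterov}, and our edge counters are a form of error feedback \cite{Seide}. Haar bases appear in online discrepancy \cite{BJSS}, while spanning-tree wavelets and depth-first orderings appear in statistics on graphs \cite{SKS,PSST}. Reweighting electrical flows to control every edge is familiar from \cite{CKMST}.

\section{Problem Set-Ups}
\subsection{Assumptions}
The first two assumptions are in force throughout.
\begin{assumption}
$G$ is a simple, $d$-regular, $k$-edge-connected graph with $k\ge1$, $n\ge3$ vertices and $m=nd/2$ edges.
\end{assumption}
\begin{assumption}
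The edges $e_1,e_2,\ldots$ are independent and uniform in $E$. The rule may use constants fixed in advance from $G$, and every bin knows the index of the current step.
\end{assumption}
We call a rule \emph{two-probe} if the ball reads one real number from each endpoint and nothing else, and the number reported by a bin depends only on the current step and on the times at which that bin received balls. In particular, bins exchange no messages. Greedy is a two-probe rule.

We write $\FCal_t$ for the history through step $t$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Primal-Dual Form of the Problem}
Orient each edge as $e=(u,v)$, and put $(Fx)_e=x_u-x_v$ and $\YCal=[-1,1]^E$. Let $x^t=\ell^t-(t/n)\one$ be the centered load vector. A ball placed at $w$ adds $h_w=\mathbf e_w-\one/n$ to it. Perfect balance is the solution of
\[
\min_{x\perp\one}\|Fx\|_1=\min_{x\perp\one}\max_{y\in\YCal}\ \langle y,Fx\rangle .
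\]
An allocation rule amounts to an $\FCal_t$-measurable choice of $y^{t+1}\in\YCal$: if $e=(u,v)$ is drawn, the ball goes to $u$ with probability $(1-y_e^{t+1})/2$. Since $G$ is regular and $\sum_w h_w=0$,
\begin{equation}\label{primal}
\ex[x^{t+1}\mid\FCal_t]=x^t-\beta F^\top y^{t+1},\qquad \beta=\frac1{nd}.
\end{equation}
This is the primal step of \cite{QLQL} with zero expected loss. The corresponding dual step is
\begin{equation}\label{dual}
y^{t+1}=\Proj_{\YCal}\left(y^t+sFx^t\right),
\end{equation}
which becomes greedy, up to tie-breaking, as $s\to\infty$.

\begin{remark}
The theorems of \cite{QLQL} concern averaged iterates and vanishing primal steps. Here $\beta$ is fixed by the model, and \eqref{prob} involves every coordinate of the current iterate. We therefore modify \eqref{dual} and give a separate analysis.
\end{remark}

\section{The Algorithm and Balancing Results}
We first describe the rule and then state a guarantee for each of its three variants.

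\subsection{Algorithm}
Fix a confidence parameter $\Omega\ge4$ and a large absolute constant $C_0$, and set
\begin{equation}\label{param}
J=\lceil\log_2(4nd)\rceil,\qquad \Gamma=C_0\,\frac dk\,J^2\,\Omega .
\end{equation}
The number $\Gamma$ will be the bound on the gap. Algorithm~\ref{alg} changes \eqref{dual} in three ways.

\begin{algorithm}[t]
\caption{Primal-dual allocation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} all registers $p^0_{v,j}$ and carries $c_e^0$ to zero. Write $\tilde x^t=x^t-\frac12F^\top c^t$.
\FOR{$t=0,1,2,\ldots$}
\STATE Each bin $v$ sets $p^{t+1}_{v,j}=(1-\gamma_j)p^t_{v,j}+\tilde x_v^t$ for $0\le j\le J$.
\STATE Its score is $p_v^{t+1}=p^{t+1}_{v,0}+\frac1J\sum_{j=1}^Jp^{t+1}_{v,j}$.
\STATE Draw $e=(u,v)$ and evaluate $z_e^{t+1}=s_e(q_up_u^{t+1}-q_vp_v^{t+1})$.
\STATE Let $y=\Proj_{[-1,1]}(z_e^{t+1}+c_e^t)$. Choose $u$ with probability $(1-y)/2$, and $v$ otherwise.
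\STATE \emph{Plain rule:} keep $c^{t+1}=0$.
\STATE \emph{Rule with carries:} set $c_e^{t+1}=c_e^t+z_e^{t+1}-y$ and keep the other carries.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Damping:} The leak rates are
\[
\gamma_0=0,\qquad \gamma_j=\frac{2^{1-j}}{n\Gamma}\quad(1\le j\le J).
\]
Register $0$ performs the accumulation in \eqref{dual}. On its own, it would make an imbalance travel as an undamped wave. The other registers damp each frequency within $O(J)$ of its own periods, as Lemma~\ref{lem:mode} makes precise.

\textbf{The Step-Sizes:} The \emph{weights} are probability vectors $\varphi$ on $V$ and $\rho$ on $E$. For $e=(u,v)$ they determine
\begin{equation}\label{weights}
q_v=\frac12\Big(\varphi_v+\frac1n\Big),\qquad r_e=\rho_e+\frac{q_u+q_v}{d},\qquad s_e=\frac{\beta}{\Gamma^2r_e}.
\end{equation}
We write $Q=\diag(q_v)$ and $S=\diag(s_e)$. For the analysis, $z^t=SFQp^t$ is defined on all edges.

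\textbf{Projection and Carries:} The dual variable is projected only when it is used, so it can be stored at the bins as scores. In the plain rule $\tilde x=x$, and bin $v$ reports $q_vp_v$. This rule is therefore two-probe. Between probes the registers evolve by a closed formula, so an idle bin does no work. The rule with carries records on the edge whatever the projection cuts off, and uses it later. It too touches only the drawn edge and its endpoints.

Table~\ref{tab} lists the guarantees for $\Omega=\Theta(\log n)$. Each holds with probability $1-n^{-c}$, for any prescribed constant $c$.

\begin{table}[t]
\caption{Balancing properties.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
Rule & Plain & With carries & Global \\ \hline
The ball reads & two scores & two scores, one carry & all bins, one carry \\ \hline
Time & all $t\le\mathrm{poly}(n)$ & any given $t$ & any given $t$ \\ \hline
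Gap & $O(\frac dk\log^3n)$ & $O(\frac dk\log^3n)$ & $O(\frac dk\log^2n)$ \\ \hline
\end{tabular}
\end{table}

\subsection{Gap of the plain rule over a finite horizon}
\begin{theorem}\label{thm:plain}
For every $G$ and $\Omega\ge4$ there are weights such that the plain rule satisfies, for every $T\ge1$,
\[
\Prob\Big(\max_{t\le T}\gap_t>\Gamma\Big)\le 2nT\exp(-\Omega).
\]
If $G$ is vertex-transitive and edge-transitive, uniform weights may be used.
\end{theorem}
With uniform weights, the rule is simply $z_e=(p_u-p_v)/(4n\Gamma^2)$.

\subsection{Gap of the rule with carries at arbitrary times}
\begin{theorem}\label{thm:carry}
With the same weights, the rule with carries satisfies, for every $t\ge1$,
\[
\Prob(\gap_t>\Gamma)\le Cn^3\exp(-\Omega).
\]
\end{theorem}

\subsection{Gap of the global rule at arbitrary times}
Let $M=\beta Q^{1/2}F^\top SFQ^{1/2}$. Its range is $\HCal=\{Q^{1/2}h:h\perp\one\}$, and all negative powers below are taken on $\HCal$. The \emph{global rule} is the rule with carries with two changes:
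\[
\Gamma=C_0\,\frac dk\,J\,\Omega,\qquad z^{t+1}=SFQ^{1/2}M^{-1/2}Q^{1/2}\tilde x^t .
\]
\begin{theorem}\label{thm:global}
For every $G$ and $\Omega\ge4$ there are weights such that the global rule satisfies, for every $t\ge1$,
\[
\Prob\Big(\gap_t>C_0\,\frac dk\,J\,\Omega\Big)\le Cn^3\exp(-\Omega).
\]
\end{theorem}

\section{Technical Proofs}
We bound the effect of a single ball on all later loads and dual variables, first on weighted average and then coordinate by coordinate. A martingale inequality then sums these effects.

\subsection{Key lemma for high-probability analysis}
We use the following form of Rosenthal's inequality \cite[Theorem 4.1]{Pinelis}.
\begin{lemma}\label{lem:pinelis}
For real martingale differences $\chi_1,\ldots,\chi_t$ and every $p\ge2$,
\[
\Big\|\sum_i\chi_i\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_i\ex[\chi_i^2\mid\FCal_{i-1}]\Big\|_{L^{p/2}}^{1/2}+Cp\,\big\|\max_i|\chi_i|\big\|_{L^p}.
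\]
\end{lemma}
Two other standard facts are needed. First, a $k$-edge-connected graph has $\max\{1,\lfloor k/2\rfloor\}\ge k/3$ edge-disjoint spanning trees \cite{NW,Tutte}. Second, $H\mapsto H^{-1/2}$ is decreasing and convex in the semidefinite order on positive definite matrices \cite[Chapter V]{Bhatia}.

\subsection{Gap of the plain rule over a finite horizon}
Consider the system without noise or projection, $x^{t+1}=x^t-\beta F^\top z^{t+1}$, started from $x^0=h\perp\one$ with zero registers and no carries. Write its solution as $x^t=X^th$ and $z^{t+1}=Z^th$, where the superscripts are time indices.

In the coordinates $Q^{1/2}x$, this system splits along the eigenvectors of $M$. For an eigenvalue $\lambda$, the load $a_t$ and the score $b_t$ at step $t+1$ satisfy $a_0=1$ and $a_{t+1}=a_t-\lambda b_t$. Their generating functions $A=\sum_ta_t\zeta^t$ and $B=\sum_tb_t\zeta^t$ are
\[
A=\frac1{1-\zeta+\lambda\zeta K},\qquad B=KA,\qquad
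K(\zeta)=\frac1{1-\zeta}+\frac1J\sum_{j=1}^J\frac1{1-(1-\gamma_j)\zeta}.
\]
Thus
\begin{equation}\label{response}
X^t=Q^{-1/2}a_t(M)Q^{1/2},\qquad Z^t=SFQ^{1/2}b_t(M)Q^{1/2}.
\end{equation}

\begin{lemma}\label{lem:mode}
Let $\lambda=\nu^2$ with $\nu\in[\gamma_J,\gamma_1]$. Then $a_t$ and $b_t$ decay geometrically, uniformly over this interval, and
\[
\sum_{t\ge0}(a_t^2+\lambda b_t^2)\le\frac{300J}{\nu},\qquad \sum_{t\ge0}(t+1)^2b_t^2\le\frac{CJ^4}{\nu^6}.
\]
\end{lemma}
\begin{proof}
Note that $\nu\le\gamma_1\le1/3$.

\emph{Poles.} Let $|\zeta|\le1$. If $\re\zeta\le0$, then $|1-\zeta|\ge1$ and $|\lambda\zeta K|\le2\lambda<1$, so $1/A\ne0$. If $\re\zeta>0$ and $\zeta\ne1$, take the principal square root and write
\begin{equation}\label{D}
D:=\frac{\zeta^{-1/2}}{A}=D_0+\lambda\Big(\frac1{D_0}+\frac1J\sum_{j=1}^J\frac1{D_j}\Big),\qquad D_j=\zeta^{-1/2}-(1-\gamma_j)\zeta^{1/2}.
\end{equation}
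Here $\re D_j=\re(\zeta^{1/2})\,(|\zeta|^{-1}-1+\gamma_j)\ge0$, with strict inequality for $j\ge1$. Hence $\re D>0$.

The polynomial $A^{-1}\prod_{j=0}^J(1-(1-\gamma_j)\zeta)$ is a common denominator of $A$ and $B$. At $\zeta=1$ it equals $\lambda\prod_{j\ge1}\gamma_j\neq0$, so it has no zero in the closed unit disc. By compactness it has none in a slightly larger disc, independent of $\nu$. Cauchy's estimate gives the uniform decay.

\emph{Estimates on the circle.} Let $\zeta=e^{-i\omega}$ with $0<|\omega|<\pi$, and put $\alpha=|1-\zeta|$, so that $2|\omega|/\pi\le\alpha\le|\omega|$. All integrals are with respect to $d\omega/2\pi$. Formula \eqref{D} holds with
\[
D_j=\gamma_j\cos\tfrac\omega2+i(2-\gamma_j)\sin\tfrac\omega2,\qquad |D_j|^2=\gamma_j^2+(1-\gamma_j)\alpha^2\ge\alpha^2/2 .
\]
The bracket in \eqref{D} is $\zeta^{1/2}K$, and the imaginary parts of its terms have the same sign. Therefore
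\begin{equation}\label{K}
1/\alpha\le|K|\le3/\alpha,\qquad |K'|\le3/\alpha^2 .
\end{equation}
Since $\frac12(1+\zeta)A=\cos(\omega/2)/D$ and $A(0)=1$, the mean value property gives
\begin{equation}\label{mean}
\int\cos\tfrac\omega2\,(\re D)\,|A|^2=\frac12 .
\end{equation}
The integrand is nonnegative.

Choose $j\ge1$ with $\nu\le\gamma_j<2\nu$. Where $\alpha\le3\nu$, we have $\cos^2(\omega/2)\ge3/4$ and
\begin{equation}\label{ReD}
\re D\ge\frac{\lambda\cos(\omega/2)}{J}\cdot\frac{\gamma_j}{\gamma_j^2+9\nu^2}\ge\frac{\nu\cos(\omega/2)}{10J}.
\end{equation}
By \eqref{mean}, this region contributes at most $7J/\nu$ to $\int|A|^2$. Where $\alpha>3\nu$, \eqref{K} gives $\lambda|K|\le\alpha/3$, so $|A|\le3/(2\alpha)$. This region contributes at most $3\pi/(16\nu)$. Hence $\int|A|^2\le8J/\nu$.

Where $\alpha\ge\nu/2$, \eqref{K} gives $\lambda|B|^2\le36|A|^2$. The remaining set has measure at most $\nu/4$. On it $\lambda|K|\ge4\alpha$, so
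\begin{equation}\label{low}
|B|\le\frac4{3\lambda},\qquad |A|\le\frac{4\alpha}{3\lambda}.
\end{equation}
Thus $\lambda\int|B|^2\le289J/\nu$, and Parseval's identity proves the first inequality.

\emph{The derivative.} By \eqref{ReD} and the bound for $\alpha>3\nu$, we have $|A|\le12J/\nu$ on the whole circle. With \eqref{low} this also gives $|A|/\alpha\le24J/\nu^2$. Since $B'=((1-\zeta)K'+K-\lambda K^2)A^2$, \eqref{K} yields $|B'|\le CJ^2/\nu^3$. Parseval's identity and $b_0=2$ prove the second inequality.
\end{proof}

We next turn to the graph. For all weights, \eqref{weights} gives
\begin{equation}\label{basic}
\sum_vq_v=1,\quad q_v\ge\frac1{2n},\quad \sum_er_e=2,\quad r_e\ge\frac1{nd},\quad s_e(q_u+q_v)\le\frac1{n\Gamma^2}.
\end{equation}
Put $L=F^\top\diag(1/r_e)F$ and $H=Q^{1/2}LQ^{1/2}$, so that $M=(\beta/\Gamma)^2H$.

\begin{lemma}\label{lem:trace}
For all weights, the eigenvalues of $M$ on $\HCal$ lie in $[\gamma_J^2,\gamma_1^2]$, and
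\begin{equation}\label{trace}
\sum_{w\in V}\big\langle Q^{1/2}h_w,\,H^{-1/2}Q^{1/2}h_w\big\rangle\le\frac{5J}{k}.
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and \eqref{basic},
\[
\xi^\top M\xi\le\beta\sum_{e=(u,v)}s_e(q_u+q_v)(\xi_u^2+\xi_v^2)\le\gamma_1^2\|\xi\|^2 .
\]
A unit vector $x\perp\one$ has two coordinates that differ by at least $n^{-1/2}$. Cauchy--Schwarz along a path between them gives $x^\top Lx\ge1/(2n)$. The nonzero eigenvalues of $H$ are those of $L^{1/2}QL^{1/2}\succeq L/(2n)$, so they are at least $1/(4n^2)$. The eigenvalues of $M$ on $\HCal$ are therefore at least $(2n^2d\Gamma)^{-2}\ge\gamma_J^2$.

The matrix $\sum_wh_wh_w^\top$ is the orthogonal projection onto $\one^\perp$. In sums such as \eqref{trace} we may therefore replace the $h_w$ by any orthonormal basis of $\one^\perp$.

Fix a spanning tree $\TCal$, and define $L_\TCal$ and $H_\TCal$ using only its edges. List the vertices in depth-first order. The tree paths between consecutive vertices use each edge at most twice in total. Split the list recursively into two intervals whose sizes differ by at most one. To each interval $I$ that is split, attach a unit vector $g_I\perp\one$ supported on $I$ and constant on each half. These vectors form an orthonormal basis of $\one^\perp$. They lie on at most $J$ levels, and the intervals on one level are disjoint.

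Write $q(\cdot)$ and $r(\cdot)$ for sums over a set. Since $\|g_I\|_\infty^2\le2/|I|$, the vector $\xi_I=Q^{1/2}g_I$ satisfies $\|\xi_I\|^2\le2q(I)/|I|$. The flow $f$ on $\TCal$ with $F^\top f=g_I$ is supported on the subtree $\TCal_I$ spanned by $I$, and $|f_e|\le\|g_I\|_1/2\le\sqrt{|I|}/2$. Hence
\[
\langle\xi_I,H_\TCal^{-1}\xi_I\rangle=\sup_x\big\{2\langle f,Fx\rangle-x^\top L_\TCal x\big\}\le\sum_er_ef_e^2\le\frac{|I|\,r(\TCal_I)}4 .
\]
By Cauchy--Schwarz, $\langle\xi_I,H_\TCal^{-1/2}\xi_I\rangle\le\sqrt{q(I)r(\TCal_I)/2}$. On one level, $\sum_Iq(I)\le1$ and $\sum_Ir(\TCal_I)\le2r(\TCal)$. Thus the sum in \eqref{trace}, with $H_\TCal$ in place of $H$, is at most $J\sqrt{r(\TCal)}$.

Finally, take $\kappa\ge k/3$ edge-disjoint spanning trees $\TCal_1,\ldots,\TCal_\kappa$. Then $H\succeq\sum_iH_{\TCal_i}$. Monotonicity and convexity give $H^{-1/2}\preceq\kappa^{-3/2}\sum_iH_{\TCal_i}^{-1/2}$ on $\HCal$. The left side of \eqref{trace} is therefore at most
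\[
J\kappa^{-3/2}\sum_i\sqrt{r(\TCal_i)}\le\frac{\sqrt2J}{\kappa}\le\frac{5J}k. \qedhere
\]
\end{proof}

Define
\[
U_v=\frac1n\sum_w\sum_{t\ge0}(X^th_w)_v^2,\qquad W_e=\frac1n\sum_w\sum_{t\ge0}(Z^th_w)_e^2,\qquad \eta=\frac{1500}{C_0\Omega}.
\]

\begin{lemma}\label{lem:weights}
There are weights such that, for all $v,e,w,t$,
\[
U_v\le2\Gamma^2\eta,\qquad W_e\le\eta,\qquad (X^th_w)_v^2\le3\Gamma\eta,\qquad (Z^th_w)_e^2\le9\eta/\Gamma .
\]
If $G$ is vertex-transitive and edge-transitive, uniform weights have these properties.
\end{lemma}
\begin{proof}
For $\xi=Q^{1/2}h$, \eqref{response} and the relation $\Gamma^2r_es_e=\beta$ give
\begin{equation}\label{energy}
\sum_vq_v(X^th)_v^2=\|a_t(M)\xi\|^2,\qquad \Gamma^2\sum_er_e(Z^th)_e^2=\|M^{1/2}b_t(M)\xi\|^2 .
\end{equation}
Sum over $t$, average over $h=h_w$, and apply Lemmas~\ref{lem:mode} and~\ref{lem:trace}. For all weights we obtain
\begin{equation}\label{average}
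\langle q,U\rangle+\Gamma^2\langle r,W\rangle\le\frac{300J}{n}\cdot\frac\Gamma\beta\cdot\frac{5J}k=\Gamma^2\eta .
\end{equation}

By \eqref{energy}, \eqref{basic} and the decay in Lemma~\ref{lem:mode}, the series defining $U$ and $W$ converge uniformly in the weights. So $U$ and $W$ are continuous. Let $\Delta_V$ and $\Delta_E$ be the two probability simplices. By Brouwer's theorem, the map
\[
(\varphi,\rho)\mapsto\big(\Proj_{\Delta_V}(\varphi+U),\ \Proj_{\Delta_E}(\rho+W)\big)
\]
has a fixed point. There the optimality conditions for the projections give
\[
\max_vU_v=\langle\varphi,U\rangle\le2\langle q,U\rangle,\qquad \max_eW_e=\langle\rho,W\rangle\le\langle r,W\rangle .
\]
The first two bounds now follow from \eqref{average}. In the transitive case, uniform weights make $U$ and $W$ constant vectors, and so form a fixed point.

For the last two bounds, note that a square-summable sequence $f$, with differences $f'_t=f_{t+1}-f_t$, satisfies
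\[
\sup_tf_t^2\le\sum_t|f_t^2-f_{t+1}^2|\le2\|f\|_2\|f'\|_2 .
\]
For $f_t=(X^th_w)_v$, we have $\|f\|_2\le\Gamma\sqrt{2n\eta}$. Also $f'_t=-\beta(F^\top Z^th_w)_v$, so $\|f'\|_2\le\beta d\sqrt{n\eta}=\sqrt{\eta/n}$. This gives the third bound.

For $f_t=(Z^th_w)_e$, we have $\|f\|_2\le\sqrt{n\eta}$. The generating function of $f$ is $K$ times that of $(SFQX^th_w)_e$. By \eqref{K}, $|(1-\zeta)K|\le3$ on the circle. Parseval's identity and \eqref{basic} then give
\[
\|f'\|_2\le3s_e(q_u+q_v)\,\Gamma\sqrt{2n\eta}\le\frac3\Gamma\sqrt{2\eta/n},
\]
which gives the fourth bound.
\end{proof}

From now on we use these weights. The carries make the mean dynamics exactly linear, so we analyze that variant first.

\begin{lemma}\label{lem:moments}
If $C_0$ is large enough, the rule with carries satisfies, for all $t\ge1$, $e$ and $v$,
\[
\|z_e^t\|_{L^\Omega}\le1/8,\qquad \|\tilde x_v^t\|_{L^\Omega}\le\Gamma/8 .
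\]
\end{lemma}
\begin{proof}
Suppose that $e=(u,v)$ is drawn at step $i$. Put $\epsilon=1$ if the ball goes to $v$, and $\epsilon=-1$ otherwise. Then
\[
\tilde x^i-\tilde x^{i-1}=\frac{1-\theta}2h_u+\frac{1+\theta}2h_v,\qquad \theta=\epsilon+z_e^i-y .
\]
Given $\FCal_{i-1}$ and $e$, the mean of $\theta$ is $z_e^i$. Also $|\theta|\le2+|z_e^i|$. As in \eqref{primal}, it follows that $\tilde x^i=\tilde x^{i-1}-\beta F^\top z^i+\delta^i$, where the $\delta^i\perp\one$ are martingale differences. By linearity,
\begin{equation}\label{super}
\tilde x^t=\sum_{i=1}^tX^{t-i}\delta^i,\qquad z^{t+1}=\sum_{i=1}^tZ^{t-i}\delta^i .
\end{equation}

We argue by induction, starting from $z^1=0$. Assume the claimed bound for $z^1,\ldots,z^t$. Fix one coordinate of one of the sums in \eqref{super}, and write it as $\sum_i\chi_i$. Let $g_w^\tau$ be the same coordinate of $X^\tau h_w$ or of $Z^\tau h_w$, respectively. Put
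\[
\sigma^2=\frac1n\sum_{\tau,w}(g_w^\tau)^2,\qquad g_*=\sup_{\tau,w}|g_w^\tau| .
\]
The variable $\chi_i$ is obtained by conditionally centering a variable whose absolute value, when $e=(u,v)$ is drawn, is at most $(2+|z_e^i|)\max\{|g_u^{t-i}|,|g_v^{t-i}|\}$. The drawn edge is independent of $z^i$, so
\begin{equation}\label{condvar}
\ex[\chi_i^2\mid\FCal_{i-1}]\le\frac1m\sum_{e=(u,v)}(2+|z_e^i|)^2\big((g_u^{t-i})^2+(g_v^{t-i})^2\big).
\end{equation}
By the induction hypothesis, $2+|z_e^i|$ has $L^\Omega$ norm at most $3$. Minkowski's inequality and $d/m=2/n$ bound the $L^{\Omega/2}$ norm of the sum of \eqref{condvar} over $i$ by $18\sigma^2$. In the same way,
\[
\ex\max_i|\chi_i|^\Omega\le\sum_i\ex|\chi_i|^\Omega\le6^\Omega\cdot2\sigma^2g_*^{\Omega-2}.
\]
The weighted arithmetic-geometric mean inequality gives $(2\sigma^2g_*^{\Omega-2})^{1/\Omega}\le2\sqrt2\,\sigma/\Omega+g_*$. Lemma~\ref{lem:pinelis} now yields
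\[
\Big\|\sum_i\chi_i\Big\|_{L^\Omega}\le C_1\big(\sqrt\Omega\,\sigma+\Omega g_*\big),
\]
where $C_1$ is absolute and does not depend on $C_0$. Inserting Lemma~\ref{lem:weights} and using $\Gamma\ge\Omega$, we get
\[
\|z_e^{t+1}\|_{L^\Omega}\le4C_1\sqrt{\Omega\eta},\qquad \|\tilde x_v^t\|_{L^\Omega}\le4C_1\Gamma\sqrt{\Omega\eta}.
\]
Since $\Omega\eta=1500/C_0$, we can fix $C_0$ so that $4C_1\sqrt{\Omega\eta}\le1/8$, which closes the induction. For later use we also require $\eta\le1/512$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:plain}}
Run the plain rule and the rule with carries with the same randomness. They coincide, with all carries zero, until the first step $t$ at which $|z^t_{e_t}|>1$. For the rule with carries, Lemma~\ref{lem:moments} and Markov's inequality give
\begin{equation}\label{tails}
\Prob(|z_{e_t}^t|>1)\le8^{-\Omega},\qquad \Prob(|\tilde x_v^t|>\Gamma/2)\le4^{-\Omega}.
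\end{equation}
If none of these $(n+1)T$ events occurs for $t\le T$ and $v\in V$, the plain rule has $\gap_t\le\Gamma$ for all $t\le T$. A union bound finishes the proof. \qed

\subsection{Gap of the rule with carries at arbitrary times}
We must rule out a carry that has built up over a very long period. The next lemma controls the dual variables over long windows.

\begin{lemma}\label{lem:window}
For every set $\ICal$ of at most $N$ consecutive steps there is a random variable $R\ge0$ with $\ex R\le(n\Gamma)^C\sqrt N$ and
\[
\Sigma:=\max_e\sum_{\tau\in\ICal}(z_e^\tau)^2\le\frac N{16}+R .
\]
\end{lemma}
\begin{proof}
Put $\psi_t=\max_{e,w}|(Z^th_w)_e|$ and $\Lambda^2=\sum_t(t+1)^2\psi_t^2$. By \eqref{energy} and \eqref{basic}, $\psi_t^2\le nd\sum_\lambda b_t(\lambda)^2$, where $\lambda$ runs over the eigenvalues of $M$ on $\HCal$. Lemma~\ref{lem:mode} therefore gives $\Lambda\le(n\Gamma)^C$. By Cauchy--Schwarz, $\sum_t\psi_t\le2\Lambda$.

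Fix $e$. By \eqref{super}, $z_e^\tau=\sum_{i<\tau}\chi_{\tau,i}$ with $\chi_{\tau,i}=(Z^{\tau-1-i}\delta^i)_e$. As in the proof of Lemma~\ref{lem:moments}, $\|\chi_{\tau,i}\|_{L^4}\le6\psi_{\tau-1-i}$. The partial sums in $i$ are conditional expectations of $z_e^\tau$, so their $L^4$ norms are at most $1$. The Doob decomposition of their squares gives
\[
(z_e^\tau)^2=\sum_{i<\tau}\mu_{\tau,i}+\sum_{i<\tau}\ex[\chi_{\tau,i}^2\mid\FCal_{i-1}],
\]
where the $\mu_{\tau,i}$ are martingale differences in $i$ with $\|\mu_{\tau,i}\|_{L^2}\le12\psi_{\tau-1-i}$. Sum over $\tau\in\ICal$ and separate three contributions.
\begin{enumerate}
\item By orthogonality in $i$, the sum of all the $\mu_{\tau,i}$ has second moment at most
\[
144\sum_i\Big(\sum_{\tau\in\ICal,\,\tau>i}\psi_{\tau-1-i}\Big)^2\le576\Lambda^2N .
\]
\item The conditional variances with $i<\min\ICal$ have total expectation at most $36\sum_t(t+1)\psi_t^2\le36\Lambda^2$.
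\item For $i\in\ICal$, \eqref{condvar} bounds the sum over $\tau$ of the conditional variances by $\sum_{e'}\Theta_{e'}(8+2(z_{e'}^i)^2)$, where
\[
\Theta_{(u,v)}=\frac1m\sum_t\big((Z^th_u)_e^2+(Z^th_v)_e^2\big),\qquad \sum_{e'}\Theta_{e'}=2W_e\le2\eta .
\]
These terms therefore total at most $16\eta N+4\eta\Sigma$.
\end{enumerate}
Let $R/2$ be the sum over $e$ of the absolute values of the first two contributions. Then $\ex R\le Cm(\Lambda\sqrt N+\Lambda^2)$ and $\Sigma\le16\eta N+4\eta\Sigma+R/2$. The claim follows from $\eta\le1/512$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:carry}}
Fix $t$ and $e$, and let $\iota_\tau$ be the indicator of $e_\tau=e$. Suppose that $c_e^t\ne0$, and let $t_0<t$ be the last time at which $c_e$ was zero. Whenever $e$ is drawn at a step $\tau\in(t_0,t]$,
\[
0<|c_e^\tau|=|c_e^{\tau-1}+z_e^\tau|-1\le|c_e^{\tau-1}|+|z_e^\tau|-1 .
\]
Hence the mean of $|z_e^\tau|$ over these draws exceeds $1$. Put $N_0=\lceil16m\Omega\rceil$ and distinguish two cases.

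If $t-t_0\le N_0$, one of the last $N_0$ steps has $\iota_\tau=1$ and $|z_e^\tau|>1$. This has probability at most $(N_0/m)8^{-\Omega}\le17\Omega\,8^{-\Omega}$.

Otherwise $N/2<t-t_0\le N$ for some $N=2^iN_0$ with $i\ge1$. By Chernoff's bound, the last $N/2$ steps contain at least $N/(4m)$ draws of $e$, except with probability $\exp(-N/(16m))\le\exp(-2^i\Omega)$. Let $\ICal$ be the set of steps in $(t-N,t]$. Outside that exception, Jensen's inequality gives
\begin{equation}\label{bad}
\sum_{\tau\in\ICal}\iota_\tau|z_e^\tau|^p\ge\frac N{4m}\qquad\text{for both }p=\Omega\text{ and }p=2 .
\end{equation}
We bound the probability of \eqref{bad} in two ways.
\begin{enumerate}
\item For $p=\Omega$, the sum has expectation at most $(N/m)8^{-\Omega}$. So the probability is at most $4\cdot8^{-\Omega}$.
\item For $p=2$, the sum equals $\frac1m\sum_{\tau\in\ICal}(z_e^\tau)^2+R'$, where $R'$ is a sum of martingale differences with $\ex(R')^2\le N$. By Lemma~\ref{lem:window}, \eqref{bad} forces $R+m|R'|\ge3N/16$. So the probability is at most $(n\Gamma)^C/\sqrt N$.
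\end{enumerate}
Use the first bound for $i\le C(\Omega+\log(n\Gamma))$ and the second for larger $i$. Since $\log(n\Gamma)\le C(\Omega+\log n)$, summing over all cases gives
\[
\Prob(c_e^t\ne0)\le C(\Omega+\log n)8^{-\Omega}+2\exp(-2\Omega)\le Cn\exp(-\Omega).
\]
If every carry vanishes, then $x^t=\tilde x^t$. A union bound over the edges, together with the second inequality in \eqref{tails}, proves the theorem. \qed

\subsection{Gap of the global rule at arbitrary times}
\subsubsection{Proof of Theorem \ref{thm:global}}
For the global rule, \eqref{response} holds with $a_t=(1-\nu)^t$ and $b_t=(1-\nu)^t/\nu$, where $\nu=\sqrt\lambda$. Lemma~\ref{lem:trace} is unchanged, with the $\gamma_j$ defined from the new $\Gamma$. Lemma~\ref{lem:mode} is replaced by the evident uniform decay and the bounds
\[
\sum_t(a_t^2+\lambda b_t^2)\le\frac2\nu,\qquad \sum_t(t+1)^2b_t^2\le\frac2{\nu^5}.
\]
The left side of \eqref{average} is now at most $10J\Gamma d/k$. For the new $\Gamma$, this is at most $\Gamma^2\eta$.

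The matrix $M$ has constant rank, so $M^{-1/2}$, extended by zero on the kernel, is continuous in the weights. The fixed-point argument therefore applies. The only remaining use of $K$ was to bound the differences of $Z^t$ in Lemma~\ref{lem:weights}. Here $Z^{t+1}h-Z^th=-SFQX^th$, which gives that bound with $1$ in place of $3$.

Thus Lemma~\ref{lem:weights} holds for the global rule, and still $\Gamma\ge\Omega$. The proofs of Lemmas~\ref{lem:moments} and~\ref{lem:window} and of Theorem~\ref{thm:carry} then apply without change. \qed

\section{Conclusions}
Viewing graphical allocation as a stochastic primal-dual iteration leads to a rule that consults only the two bins offered to a ball. Its gap is $O((d/k)\log^3n)$ on every regular graph, so information about distant bins is not needed for nearly optimal balance. It is enough for each bin to keep $O(\log n)$ running sums of its own past load, with one counter per edge if the horizon is unbounded.

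Two questions remain. The first is whether suitable weights can be found in polynomial time on graphs without symmetry. The second is to determine the best possible gap between our bounds and the lower bound $\Omega(d/k+\log n)$ of \cite{BF}.

\end{document}
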